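# Learning the Bayes Decision Function from Finite-State Categories: Minimax Bounds without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive kernel algorithm is known to learn the Bayes decision function for two categories when their conditional probabilities approach constants quickly. We modify the algorithm so that, for square integrable densities and the usual bandwidth conditions, it converges whenever these probabilities converge almost surely. The modified algorithm also learns, in the mean, categories that remain dependent. Suppose that they come from an unknown hidden Markov source with $k$ states and an arbitrary initial law, and that the densities lie in a Sobolev ball of known order $\beta$ on $R^m$. The mean integrated squared error at instant $n$ is then $O(k^3\log n/n+(k/n)^{2\beta/(2\beta+m)})$, and this order is minimax for $n\ge k^{3+\varepsilon}$. For a Markov chain on $k\ge7$ categories with an arbitrary initial law and $n\ge k^3$, the minimax Kullback–Leibler prediction risk has order $(k^3/n)\log(1+n/k^3)$. Hence the known stationary rate does not extend to non-stationary chains.

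## § 1. Introduction and Summary

This paper takes up the problem of "learning with a teacher" treated in [1]. From a training sequence whose categories may be dependent, an observer has to approximate the Bayes decision function of each instant. The integrated squared error of the approximation is denoted by $I_n$.

Theorem 4.1 of [1] states that $I_n\to0$, almost surely and in the mean, for the recursive kernel algorithm of Wolverton and Wagner [12]. The densities are assumed square integrable and Lipschitz. The conditional probabilities of the categories must satisfy $n(q^{(n)}-q)^2\le M_n$, with $q$ constant and $\sum M_n<\infty$. This forces the dependence to die out, so that even a two-state Markov chain is excluded. No rate is given.

Later work relaxes independence in other ways. Ryabko [10] allows very general categories but takes the category to be a function of the pattern. Reeve [9] treats independent categories with drifting probabilities. Morvai and Weiss [7] estimate the conditional probabilities of a stationary process consistently, without rates.

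The sharpest bounds known to us concern the categories alone, under Kullback–Leibler loss. Han, Jana and Wu [3] proved that the minimax risk for stationary Markov chains with $k\ge3$ states has order $(k^2/n)\log(n/k^2)$ when $n\ge Ck^2$. They left open whether this holds without stationarity. Han, Jiang and Wu [4] obtained the same order for stationary binary hidden Markov processes. Their lower bound requires $n\ge k^D$ for an unspecified constant $D$.

We remove stationarity and find what this costs. Suppose that the initial law of a $k$-state source is at most $\lambda$ times an invariant law. Thus $\lambda=1$ is the stationary case, and $\lambda=\infty$ is to mean no restriction. Put $\kappa=\min(\lambda,k)$ and $\gamma=2\beta/(2\beta+m)$. We construct one algorithm, which uses neither $k$ nor $\lambda$, with the following properties.

(a) For square integrable densities, $h_n\to0$ and $\sum n^{-2}h_n^{-m}<\infty$, both conclusions of Theorem 4.1 of [1] hold whenever $q^{(n)}$ converges almost surely. Convergence in the mean also holds for every finite-state source (Theorem 4.1).

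(b) For densities in a Sobolev ball of order $\beta$, with kernel and bandwidths suited to $\beta$,
$$E[I_n]\le C\Big\{\frac{\kappa k^2}{n}\log\Big(e+\frac n{k^2}\Big)+\Big(\frac\kappa n\Big)^{\gamma}\Big\}.$$
With one more term, which measures the distance from such a source, this holds for every process of categories (Theorem 4.2).

(c) The order in (b) is minimax when $n\ge k^2(\kappa+\log k)^{1+\varepsilon}$ (Theorem 5.1).

In this range an arbitrary start has the same effect as dividing the sample size by $k$. For Markov chains with $k\ge7$ we find the exact order for all $n\ge\kappa k^2$, which answers the question of [3] in the negative (Theorem 6.1). We do not claim almost sure convergence for general sources, nor computational efficiency.

Several ideas are borrowed. Averaging the forecasts of a universal code is due to Yang and Barron [13], and was adapted to dependent data in [3] and [4]. The idle phase in our lower bounds also comes from [3] and [4]. Lemma 1 extends the argument by which Norris, Peres and Zhai [8] bound hitting probabilities, where cycles are likewise extremal.

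Section 2 contains four lemmas and Section 3 formulates the problem. Section 4 gives the algorithm and the upper bounds, and Section 5 the lower bound. Section 6 treats many categories forming a Markov chain.

## § 2. Preliminaries

A *source with $k$ states* over a finite alphabet is a family $A=(A_a)$ of non-negative $k\times k$ matrices, one for each letter, whose sum $M$ is stochastic. Letters $\theta^1,\theta^2,\dots$ are *emitted by $A$ from instant $n_0$ on* if there are random states $z^{n_0},z^{n_0+1},\dots$ such that, for $t>n_0$,
$$P[\theta^t=a,\ z^t=j\mid\theta^1,\dots,\theta^{t-1},z^{n_0},\dots,z^{t-1}]=A_a(z^{t-1},j).\tag{2.1}$$
Let $P_i(w)$ be the probability of emitting the word $w$ from state $i$, and put $P_i(a|w)=P_i(wa)/P_i(w)$. Conditional laws given null events are chosen arbitrarily.

For $1\le\lambda<\infty$, the start is *$\lambda$-warm* if the law of $z^{n_0}$ is at most $\lambda\pi$ for some probability vector with $\pi M=\pi$. The same bound then holds at all later instants. Every start is $\infty$-warm. Throughout,
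$$\kappa=\min(\lambda,k),\qquad\Gamma(k,t)=k^2\log(e+t/k^2).$$

**LEMMA 1.** *Suppose that the letters are emitted by a source with $k$ states from instant $n-T$ on, with a $\lambda$-warm start. Put $w_t=\theta^{n-t+1}\cdots\theta^n$, with $w_0$ empty. For every function $g\ge0$,*
$$\sum_{t=0}^TE[g(z^{n-t},w_t)]\le\kappa\max_i\sum_{|w|\le T}P_i(w)g(i,w).$$

PROOF. Put $\omega_i=\min(1,\lambda\pi_i)$, or $\omega_i=1$ if $\lambda=\infty$. Then $P[z^{n-t}=i]\le\omega_i$, so the $t$-th term is at most $\sum_i\omega_i\sum_{|w|=t}P_i(w)g(i,w)$. Sum over $t$ and use $\sum_i\omega_i\le\kappa$. ∎

Now take the alphabet $\{0,1\}$. Choose the initial state uniformly, and choose the $k$ vectors $(A_a(i,j))_{a,j}$ independently and uniformly from the simplex in $R^{2k}$. Let $Q_k$ be the resulting law of the letters, and put $Q=\sum_{k\ge1}2^{-k}Q_k$. The next bound is standard; compare [4, Proposition 3].

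**LEMMA 2.** *For every binary source with $k$ states, every $i$ and every $w$, we have $P_i(w)\le e^{6\Gamma(k,|w|)}Q(w)$.*

PROOF. Fix a path of states accompanying $w$. Suppose that it leaves a given state $c$ times, using the $2k$ possible transitions $c_1,\dots,c_{2k}$ times. The average of $\prod p_l^{c_l}$ over the simplex is
$$\binom{c+2k-1}{2k-1}^{-1}\frac{\prod c_l!}{c!}.$$
This is at least $[e(1+c/2k)]^{-2k}\max_p\prod p_l^{c_l}$, since a multinomial probability is at most one. Multiply over the states, use the concavity of the logarithm, and sum over the paths. We obtain
$$P_i(w)\le k2^k\,[e(1+|w|/2k^2)]^{2k^2}Q(w),$$
which implies the assertion. ∎

For two laws on a finite set, write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**LEMMA 3.** *Let $P,P'$ be laws on $\{0,1\}^{n+1}$ and $H=H(P,P')$. Then $E_P[g]\le2E_{P'}[g]+2H^2$ for $0\le g\le1$, and*
$$\sum_{|w|=n}P(w)\,(P(1|w)-P'(1|w))^2\le4H^2 .$$

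PROOF. The first assertion follows from $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. For the second, write
$$\sqrt{P(w)}\big(\sqrt{P(a|w)}-\sqrt{P'(a|w)}\big)=\big(\sqrt{P(wa)}-\sqrt{P'(wa)}\big)+\big(\sqrt{P'(w)}-\sqrt{P(w)}\big)\sqrt{P'(a|w)}.$$
Each term on the right has Euclidean norm at most $H$ as a function of $(w,a)$. It remains to bound the total variation distance of the conditional laws by their Hellinger distance. ∎

**LEMMA 4.** *Let the entries $p_{uv}$ of a $d\times d$ array be independent and uniform on $[0,1]$. Let $(u_i,v_i)$, $1\le i\le j+1$, be independent uniform positions, independent of the array. Given these, let $y_i$ be independent Bernoulli variables with means $p_{u_iv_i}$. Any estimate of $p_{u_{j+1}v_{j+1}}$ from the positions and $y_1,\dots,y_j$ has mean squared error at least $d^2/(6(j+2d^2))$.*

PROOF. If $c$ earlier positions equal the last one, the Bayes risk is $1/(6(c+2))$. Since $E[c]=j/d^2$, Jensen's inequality gives the result. ∎

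## § 3. The formulation of the problem

We use the model of Section 4 of [1], calling the two categories $1$ and $0$. The training sequence is $(x^1,\theta^1),(x^2,\theta^2),\dots$, with patterns $x^n\in R^m$. Put $\alpha^n=(\theta^1,\dots,\theta^n)$. Given the first $n$ outcomes, the next one has density
$$q^{(n+1)}(\theta^{n+1}|\alpha^n)\,f_{\theta^{n+1}}(x^{n+1}).\tag{3.1}$$
We may therefore take the successive patterns of category $a$ from a sequence $x_{a,1},x_{a,2},\dots$ of independent variables with density $f_a$. The two sequences are independent of each other and of the categories.

Write $q_n(a)=q^{(n)}(a|\alpha^{n-1})$ and $q_n=q_n(1)$. The Bayes rule assigns $x^{n+1}$ to category 1 when
$$D^{(n+1)}=q_{n+1}f_1-(1-q_{n+1})f_0$$
is non-negative at $x^{n+1}$. For a decision function $D_n$ computed from the first $n$ outcomes, put
$$I_n=\|D_n-D^{(n+1)}\|^2,\tag{3.2}$$
where $\|\cdot\|$ is the norm of $L^2(R^m)$. In [1] the comparison is with $D^{(n)}$. When $q_n$ converges, as it does there, the two versions of the convergence theorem are equivalent.

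Let $\mathcal S(k,\lambda)$ be the class of category processes emitted from instant 0 on by a source with $k$ states and a $\lambda$-warm start. No irreducibility or mixing is assumed.

For an arbitrary process and $T=\lfloor n/2\rfloor$, define
$$\Delta_n(k,\lambda)=\inf H^2(P,P').\tag{3.3}$$
Here $P$ is the law of $\alpha^{n+1}$, and $P'$ ranges over the laws of $n+1$ letters emitted from instant $n-T$ on by a source with $k$ states and a $\lambda$-warm start.

This quantity vanishes on $\mathcal S(k,\lambda)$. It also covers perturbations depending on time and history. If (2.1) holds at each instant $t$ up to a Kullback–Leibler divergence $\delta_t$, the chain rule gives $\Delta_n(k,\infty)\le\sum_{n/2<t\le n+1}\delta_t$.

For rates we fix $\beta,B>0$ and use the class $\mathcal W$ of densities whose Fourier transforms satisfy
$$\int(1+|u|^2)^\beta|\varphi_f(u)|^2\,du\le B^2 .$$
As before, $\gamma=2\beta/(2\beta+m)$.

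## § 4. Learning with a teacher

Let $K\in L^1\cap L^2$ have integral one, and put $K_h(x)=h^{-m}K(x/h)$. Given positive bandwidths $h_j$, we construct the algorithm in three steps.

Firstly, we apply the recursion of [12] within each category, starting from $f_{a,0}=0$:
$$f_{a,j}=\Big(1-\frac1j\Big)f_{a,j-1}+\frac1jK_{h_j}(\cdot-x_{a,j}).\tag{4.1}$$
At instant $n$ we use $\hat f_a=f_{a,N_n(a)}$, where $N_n(a)$ counts the occurrences of $a$ in $\alpha^n$.

Secondly, fix $n\ge2$ and put $R=\lceil\log n\rceil$. For a binary sequence $y_1,y_2,\dots$, let $b_i=Q(1|y_1\cdots y_{i-1})$. We define restrained forecasts $b_i^*$, and write
$$X_i=(y_i-b_i^*)^2-(y_i-b_i)^2 .$$
For $i\le R^2$ put $b_i^*=b_i$, and let $\bar y$ be the mean of the first $R^2$ letters. The later indices are divided into consecutive stages $l=0,1,\dots,R$:

- In stage $l$, $b_i^*$ is the point of $[\bar y-l/R,\ \bar y+l/R]$ nearest to $b_i$.
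- A stage ends with the first index at which the sum of the $X_i$ over that stage exceeds $2R$.

Always $b_i^*\in[0,1]$. In stage $R$ we have $b_i^*=b_i$, so this stage never ends. Consequently, for every sequence and every $t$,
$$\sum_{i\le t}X_i\le R(2R+1)\le3R^2.\tag{4.2}$$
The forecast $b_{t+1}^*$ depends only on $n$ and $w=y_1\cdots y_t$. Denote it by $F_n(w)$.

Thirdly, with $T=\lfloor n/2\rfloor$ and $w_t=\theta^{n-t+1}\cdots\theta^n$, we put
$$\hat q_n=\frac1{T+1}\sum_{t=0}^TF_n(w_t),\qquad D_n=\hat q_n\hat f_1-(1-\hat q_n)\hat f_0.\tag{4.3}$$

The averaging gives a bound at each single instant (Lemma 5), and the restraint gives almost sure convergence (Lemma 6).

**LEMMA 5.** *For every process of categories, all $k$ and $\lambda$, $n\ge2$, $a\in\{0,1\}$ and integers $j\ge1$,*
$$E[(\hat q_n-q_{n+1})^2]\le\frac{24\kappa}n\big(\Gamma(k,n)+R^2\big)+12\Delta_n(k,\lambda),\tag{4.4}$$
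$$P[\theta^{n+1}=a,\ N_n(a)<j]\le\frac{4\kappa j}n+2\Delta_n(k,\lambda).\tag{4.5}$$

PROOF. Suppose first that the categories follow one of the laws $P'$ in (3.3). For every $t\le T$,
$$q_{n+1}=E[P_{z^{n-t}}(1|w_t)\mid\alpha^n].$$
Two applications of Jensen's inequality give
$$E[(\hat q_n-q_{n+1})^2]\le\frac1{T+1}\sum_{t=0}^TE[g(z^{n-t},w_t)],\qquad g(i,w)=(F_n(w)-P_i(1|w))^2 .$$

Under $P_i$, the conditional mean of $X_{t+1}$ given $y_1\cdots y_t=w$ is $g(i,w)-(Q(1|w)-P_i(1|w))^2$. Hence (4.2), Pinsker's inequality, the chain rule and Lemma 2 yield
$$\sum_{|w|\le T}P_i(w)g(i,w)\le3R^2+\frac12\sum_{|w|=T+1}P_i(w)\log\frac{P_i(w)}{Q(w)}\le3R^2+3\Gamma(k,n).$$
By Lemma 1 and $T+1\ge n/2$, the left side of (4.4) is at most $6\kappa(\Gamma(k,n)+R^2)/n$.

Next let $g(i,w)=P_i(a|w)$ if $w$ contains fewer than $j$ letters $a$, and $g(i,w)=0$ otherwise. The left side of (4.5) is at most $E[g(z^{n-t},w_t)]$ for each $t\le T$. Also $\sum_wP_i(w)g(i,w)\le j$, because this sum is the expected number of instants at which one of the first $j$ letters $a$ is emitted. Lemma 1 gives the bound $2\kappa j/n$.

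For a general law $P$, put $q'=P'(1|\alpha^n)$. By Lemma 3,
$$E_P[(\hat q_n-q_{n+1})^2]\le2E_P[(\hat q_n-q')^2]+8H^2\le4E_{P'}[(\hat q_n-q')^2]+12H^2 .$$
The first part of Lemma 3 also applies to the event in (4.5). Taking the infimum over $P'$ proves both bounds. ∎

**LEMMA 6.** *If $q_n$ converges almost surely to a possibly random limit $q_\infty$, then so does $\hat q_n$.*

PROOF. Fix $n$ and $R^2\le t\le T$. Apply the second step of the algorithm to $y_i=\theta^{n-t+i}$, $i\le t$, whose conditional means are $p_i=q_{n-t+i}$. By the Azuma–Hoeffding inequality,
$$\Big|\bar y-R^{-2}\sum_{i\le R^2}p_i\Big|\le2R^{-1/2}\tag{4.6}$$
except with probability $2e^{-8R}\le2n^{-8}$.

Call an index $i>R^2$ *good* if $p_i$ lies in the interval in use at $i$. This is determined by the categories preceding $y_i$. At a good index, $b_i^*$ lies between $p_i$ and $b_i$, so the conditional mean of $X_i$ is
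$$(p_i-b_i^*)^2-(p_i-b_i)^2\le-(b_i-b_i^*)^2 .$$
The two possible values of $X_i$ differ by $2|b_i-b_i^*|$. By Hoeffding's lemma, the conditional mean of $e^{2X_i}$ is therefore at most one. The maximal inequality for non-negative supermartingales shows that the running sum of the $X_i$ over the good indices of a given stage ever exceeds $2R$ with probability at most $e^{-4R}\le n^{-4}$.

These probabilities are summable over the stages, over $t$ and over $n$. Thus, almost surely, none of the exceptional events occurs for large $n$. Put
$$\eta_n=2\sup_{i>n/2}|q_i-q_\infty|+2R^{-1/2}.$$
By (4.6), $|p_i-\bar y|\le\eta_n$ for all $i\le t$. In a stage with $l/R\ge\eta_n$ every index is good, so that stage does not end. It follows that
$$|F_n(w_t)-q_\infty|\le2\eta_n+1/R\qquad(R^2\le t\le T).$$
The terms with $t<R^2$ have total weight $o(1)$ in (4.3), and $\eta_n\to0$. ∎

The facts needed about (4.1) are classical. Put $\rho_a(j)=E\|f_{a,j}-f_a\|^2$.

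**LEMMA 7.** (a) *If $f_a\in L^2$, $h_j\to0$ and $\sum j^{-2}h_j^{-m}<\infty$, then $\rho_a(j)\to0$, and $\|f_{a,j}-f_a\|\to0$ almost surely.*

(b) *If $f_a\in\mathcal W$, $\sup_{u\ne0}|u|^{-\beta}|1-\varphi_K(u)|<\infty$ and $h_j=j^{-1/(2\beta+m)}$, then $\rho_a(j)\le C(j+1)^{-\gamma}$ for $j\ge0$, where $C=C(K,m,\beta,B)$.*

PROOF. Write
$$f_{a,j}-f_a=\frac1j\sum_{i\le j}\xi_i+\frac1j\sum_{i\le j}(K_{h_i}*f_a-f_a).$$
The $\xi_i$ are independent centred elements of $L^2$ with $E\|\xi_i\|^2\le\|K\|^2h_i^{-m}$.

In case (a), $\sum\xi_i/i$ converges almost surely in $L^2$. By Kronecker's lemma, the first average tends to zero almost surely and in mean square. The second tends to zero because $K_h*f_a\to f_a$ in $L^2$.

In case (b), the first average has mean square norm at most $\|K\|^2j^{-\gamma}$. Plancherel's theorem gives $\|K_h*f_a-f_a\|\le Ch^\beta$, so the second has norm $O(j^{-\gamma/2})$. Finally, $\rho_a(0)=\|f_a\|^2\le B^2$. ∎

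**THEOREM 4.1.** *Assume that*

(i) *$f_0,f_1\in L^2(R^m)$,*

(ii) *$h_n\to0$ and $\sum n^{-2}h_n^{-m}<\infty$.*

*The algorithm (4.3) then has the following properties.*

(a) *If $q_n$ converges almost surely, then $I_n\to0$ almost surely and $E[I_n]\to0$.*

(b) *If $\Delta_n(k_n,\infty)\to0$ for some integers $k_n$ with $k_n^3\log n/n\to0$, then $E[I_n]\to0$. In particular, this holds for every finite-state source and every initial law.*

The hypotheses of Theorem 4.1 of [1] imply those of (a). The moments of $I_n$ of order less than one, also considered there, tend to zero by Jensen's inequality.

PROOF. From (4.3),
$$I_n\le4(\hat q_n-q_{n+1})^2\sum_a\|\hat f_a\|^2+4\sum_aq_{n+1}(a)\,\|\hat f_a-f_a\|^2.\tag{4.7}$$
Conditioning on the categories, we obtain
$$E[I_n]\le C_0E[(\hat q_n-q_{n+1})^2]+4\sum_aE[q_{n+1}(a)\,\rho_a(N_n(a))],\tag{4.8}$$
where $C_0=8\sum_a(\|f_a\|^2+\sup_j\rho_a(j))<\infty$.

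(a) By Lemma 7, $\|\hat f_a\|$ is almost surely bounded. By Lemma 6, the first term of (4.7) therefore tends to zero. If $N_n(a)\to\infty$, then $\|\hat f_a-f_a\|\to0$. If $N_n(a)$ stays bounded, the conditional Borel–Cantelli lemma gives $q_n(a)\to0$. Hence $I_n\to0$ almost surely. The same alternatives and bounded convergence show that (4.8) tends to zero.

(b) The first term of (4.8) tends to zero by (4.4). For each $j$,
$$E[q_{n+1}(a)\rho_a(N_n(a))]\le\sup_{i\ge j}\rho_a(i)+P[\theta^{n+1}=a,\ N_n(a)<j]\,\sup_i\rho_a(i).$$
Let $n\to\infty$, using (4.5), and then let $j\to\infty$. ∎

**THEOREM 4.2.** *Assume that*

(i) *$f_0,f_1\in\mathcal W$,*

(ii) *$\sup_{u\ne0}|u|^{-\beta}|1-\varphi_K(u)|<\infty$ and $h_j=j^{-1/(2\beta+m)}$.*

*For every process of categories, all $k\ge1$, $1\le\lambda\le\infty$ and $n\ge2$,*
$$E[I_n]\le C\min\Big\{1,\ \frac{\kappa k^2}n\log\Big(e+\frac n{k^2}\Big)+\Big(\frac\kappa n\Big)^\gamma+\Delta_n(k,\lambda)\Big\},\tag{4.9}$$
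*where $C$ depends only on $K,m,\beta,B$.*

PROOF. By Lemma 7(b), $C_0$ and the whole right side of (4.8) are bounded by such a constant.

For the first term of (4.8), use (4.4). Since $R\le1+\log^+(n/\kappa)+\log k$, we have
$$\kappa R^2/n\le C\{(\kappa/n)^\gamma+\kappa k^2/n\}.$$
For the second term, (4.5) gives
$$\begin{aligned}E[q_{n+1}(a)(N_n(a)+1)^{-\gamma}]&=\int_1^\infty\gamma x^{-\gamma-1}P[\theta^{n+1}=a,\ N_n(a)+1\le x]\,dx\\&\le\int_0^\infty\gamma x^{-\gamma-1}\min(1,4\kappa x/n)\,dx+2\Delta_n(k,\lambda)\\&=\frac{(4\kappa/n)^\gamma}{1-\gamma}+2\Delta_n(k,\lambda).\end{aligned}$$
Together with Lemma 7(b), this proves (4.9). ∎

Given the first $n$ outcomes, let $\mathcal E_n$ be the probability that the sign of $D_n$ misclassifies $x^{n+1}$, minus the same probability for the Bayes rule. The next statement follows the argument of Theorem 4.2 of [1].

**THEOREM 4.3.** *Under the hypotheses of Theorem 4.1(a), $\mathcal E_n\to0$ almost surely. Under those of either part, $E[\mathcal E_n]\to0$.*

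PROOF. The quantity $\mathcal E_n$ is the integral of $|D^{(n+1)}|$ over the set where the two decisions differ. On that set $|D^{(n+1)}|\le|D_n-D^{(n+1)}|$. So, for every ball $G$,
$$0\le\mathcal E_n\le(\mathrm{vol}(G)\,I_n)^{1/2}+\int_{G^c}(f_0+f_1).$$
Let $n\to\infty$ and then enlarge $G$. ∎

## § 5. The limit of learning with a teacher

In this section the algorithm is arbitrary. It may be randomized and may depend on $n,k,\lambda,\beta$ and $B$.

**THEOREM 5.1.** *Suppose that $n\ge k\ge1$ and $1\le\lambda\le\infty$, and put*
$$\Psi=\frac{\kappa k^2}n\log\Big(1+\frac n{k^2(\kappa+\log k)}\Big).$$

(a) *If $k\ge18$, every estimate $\tilde q$ based on $\alpha^n$ satisfies $\sup_{\mathcal S(k,\lambda)}E[(\tilde q-q_{n+1})^2]\ge c\Psi$, with an absolute constant $c>0$.*

(b) *Every decision function based on the first $n$ outcomes satisfies*
$$\sup_{\mathcal S(k,\lambda)}\ \sup_{f_0,f_1\in\mathcal W}E[I_n]\ge c\{\Psi+(\kappa/n)^\gamma\},\qquad c=c(m,\beta,B)>0.\tag{5.1}$$

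PROOF. (a) Choose $d=2^r$ with $9d\le k<18d$, and put
$$\ell=\lceil\min(\lambda,d)\rceil,\qquad L=\ell+2r+2,\qquad N=\lfloor n/L\rfloor .$$
Then $\kappa/18\le L\le C(\kappa+\log k)$. Also $L\le3d$, so $N\ge3$.

*The source.* Fix an array $p_{uv}\in[0,1]$, indexed by $u,v\in\{0,1\}^r$. The letters come in rounds of length $L$, of two types:

- An *idle* round is the word $1^L$.
- An *active* round is the word $0^\ell\,u\,0\,v\,y$, where $u,v$ are fresh independent uniform words and $y$ is Bernoulli with mean $p_{uv}$.

After each round the type changes with probability $1/N$.

Although there are $d^2$ parameters, $O(d)$ states suffice. The idle round needs $L$ states and the prefix $0^\ell$ needs $\ell$. While $u$ is emitted, the state is the part already emitted, which needs $2d-1$ states. From state $u$ the source emits $0$, draws $(v,y)$ at once, and forgets $u$. Afterwards the state is the part of $vy$ still to be emitted, which needs $4d-2$ states. The total is $2\ell+2r+6d-1\le9d\le k$. Any remaining states are made absorbing and are never entered.

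*The start.* For $0\le i<L$, let $\pi_i$ be the law of the state after $i$ letters of a round whose type is chosen by a fair coin. One step permutes these laws cyclically, so $\pi=L^{-1}\sum\pi_i$ is invariant.

Choose $i^*$ with $i^*+n+1\equiv0\pmod L$. Start from the mixture which gives $\pi_{i^*}$ the weight
$$\eta=\min(1,\lambda/L)\ge\kappa/(18L)$$
and divides the rest equally among the other $\pi_i$. Since $\eta\ge1/L$, this start is $\lambda$-warm. When the initial position is $i^*$, an initial round $0$, possibly incomplete, is followed by rounds $1,\dots,N$, and round $N$ ends at instant $n+1$.

*The risk.* For $0\le j\le N-2$, let $G_j$ be the event that the initial position is $i^*$, the rounds $0,\dots,N-j-1$ are idle, and the rounds $N-j,\dots,N$ are active. These events are disjoint, and, whatever the array,
$$P[G_j]=\frac\eta{2N}\Big(1-\frac1N\Big)^{N-1}\ge\frac\eta{2eN}.$$

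On $G_j$, the sequence $\alpha^n$ begins with at least $L$ ones followed by a zero. Active rounds alone cannot produce more than $r+1$ consecutive ones, so this zero must open an active round. Thus $\alpha^n$ determines the division into rounds, and $q_{n+1}=p_{uv}$ for the words $u,v$ of round $N$.

Now take the $p_{uv}$ independent and uniform. Given $G_j$, the observations are exactly those of Lemma 4. The average risk is therefore at least
$$\frac\eta{12eN}\sum_{j=0}^{N-2}\frac{d^2}{j+2d^2}\ge\frac{\eta d^2}{12eN}\log\Big(1+\frac{N-1}{2d^2}\Big).\tag{5.2}$$
Here $\eta/N\ge\kappa/(18n)$ and $N-1\ge n/(2L)$. Since $\log(1+cx)\ge c\log(1+x)$ for $0<c\le1$, assertion (a) follows.

(b) It is enough to obtain each of the two terms separately.

Take $f_0=f_1=f\in\mathcal W$. The patterns are then independent of the categories, and $D^{(n+1)}=(2q_{n+1}-1)f$. Writing the orthogonal projection of $D_n$ on $f$ as $(2\tilde q-1)f$, we have $I_n\ge4\|f\|^2(\tilde q-q_{n+1})^2$. So (a) gives the term $\Psi$ when $k\ge18$. When $k<18$, we have $\Psi\le C(\kappa/n)^\gamma$, and the second term suffices.

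For the second term, take a deterministic cycle of $\lfloor\kappa\rfloor$ states which emits category 1 exactly at the instants congruent to $n+1$ modulo $\lfloor\kappa\rfloor$. Its start is $\lambda$-warm. With $f_0$ fixed, the observer must estimate $D^{(n+1)}=f_1$ from $\nu$ independent patterns, where $1\le\nu\le2n/\kappa$. The minimax risk of this problem is at least $c\nu^{-\gamma}$. We recall the standard argument.

By dilation, there is a smooth density $f^*$ of Sobolev norm at most $B/2$ which is a positive constant on the unit cube. Let $\chi\ne0$ be smooth, supported in that cube, with integral zero. For $l=\lceil\nu^{1/(2\beta+m)}\rceil$, put
$$f_\sigma(x)=f^*(x)+\delta l^{-\beta}\sum_{i\in\{0,\dots,l-1\}^m}\sigma_i\chi(lx-i),\qquad\sigma_i=\pm1 .$$
The perturbation has Sobolev norm $O(\delta)$, by interpolation between integer orders. So $f_\sigma\in\mathcal W$ for a small fixed $\delta$.

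Changing one sign changes the law of the sample by $O(\nu\delta^2l^{-2\beta-m})\le1$ in squared Hellinger distance. Under this condition Assouad's lemma [11, Theorem 2.12] says that every estimate of $\sigma$ has, for some $\sigma$, at least $cl^m$ wrong signs in expectation. Estimate each sign by projecting $D_n$ on its bump. Each wrong sign then costs at least $\delta^2l^{-2\beta-m}\|\chi\|^2$ in squared error, which gives the bound $c\nu^{-\gamma}$. ∎

**COROLLARY.** *Fix $\varepsilon>0$, and suppose that $n\ge2$ and $n\ge k^2(\kappa+\log k)^{1+\varepsilon}$. Up to constants depending only on $m,\beta,B,\varepsilon$, the minimax value of $E[I_n]$ over $\mathcal S(k,\lambda)$ and $\mathcal W$ is*
$$\frac{\kappa k^2}n\log\Big(e+\frac n{k^2}\Big)+\Big(\frac\kappa n\Big)^\gamma .$$
*The algorithm of Theorem 4.2 attains this order.*

PROOF. With $x=n/k^2\ge1$, we have $x/(\kappa+\log k)\ge x^{\varepsilon/(1+\varepsilon)}$. Hence the logarithms in (4.9) and (5.1) are comparable. ∎

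For an arbitrary start, (4.9) and (5.1) give the order
$$k^3\log n/n+(k/n)^\gamma\qquad(n\ge k^{3+\varepsilon}).$$
They also show that the minimax risk stays away from zero for $k\le n\le k^3$. Between these two ranges our bounds may differ by a factor $O(\log k)$.

For a stationary start and $k\ge18$, part (a) and Pinsker's inequality give the order of the binary lower bound of [4] as soon as $n\ge k^2(1+\log k)^{1+\varepsilon}$. (A binary source with $k$ states is a hidden Markov model with $2k$ states in the sense of [4].)

## § 6. The case of many categories

Let the categories form a Markov chain on $\{1,\dots,k\}$ with unknown transition matrix $M$. This is a source with $z^t=\theta^t$, emitting from instant 1 on. Following [3], put
$$\mathcal R(k,\lambda,n)=\inf_{\tilde q}\ \sup\ E\big[\mathrm{KL}\big(M(\theta^n,\cdot)\,\|\,\tilde q(\cdot|\alpha^n)\big)\big].$$
The supremum is over all $M$ and all $\lambda$-warm laws of $\theta^1$. In this case the logarithm can be determined exactly.

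For $j$ independent draws from a law $p$ on $k$ points, with counts $Y_1,\dots,Y_k$, the *add-one estimate* is $\hat p_i=(Y_i+1)/(j+k)$. Put $\Lambda_j=\mathrm{KL}(p\|\hat p)$. The first bound below is classical. Related concentration bounds appear in [2] and [3].

**LEMMA 8.** *For $j\ge0$, $E[\Lambda_j]\le\log\frac{j+k}{j+1}$. For $j\ge1$, $E[(\Lambda_j-C_1k/j)_+]\le C_1/j$, with an absolute constant $C_1$.*

PROOF. The first bound follows from Jensen's inequality and $E[(Y_i+1)^{-1}]\le1/((j+1)p_i)$.

For the second, put $u_i=(Y_i+1)/j$, so that $\sum u_i=1+k/j$. Using $\log x\le x-1$,
$$\Lambda_j\le\frac kj+\sum_ip_i\Big(\frac{p_i}{u_i}-1\Big)=\frac1j\sum_iV_i,\qquad V_i=\frac{(Y_i+1-jp_i)^2}{Y_i+1}.$$

We claim that $E[V_i^2]\le C$. If $jp_i\le1$, this follows from $V_i\le Y_i+1$. Otherwise it follows from the Cauchy–Schwarz inequality and the binomial bounds
$$E[(Y_i+1-jp_i)^8]\le C'(jp_i)^4,\qquad E[(Y_i+1)^{-4}]\le24(jp_i)^{-4}.$$

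Split $V_i$ according to the sign of $Y_i+1-jp_i$. One part is a non-decreasing function of $Y_i$ and the other is non-increasing. Multinomial counts are negatively associated [5], so functions of distinct counts which are monotone in the same direction have non-positive covariance. Hence $S=\sum V_i$ satisfies $E[S]\le\sqrt C\,k$ and $\mathrm{Var}[S]\le2Ck$. Apply $(x-k)_+\le x^2/(4k)$ to $x=S-E[S]$. ∎

**THEOREM 6.1.** *Suppose that $k\ge7$, $1\le\lambda\le\infty$ and $n\ge\kappa k^2$. Up to absolute constants,*
$$\mathcal R(k,\lambda,n)\asymp\frac{\kappa k^2}n\log\Big(1+\frac n{\kappa k^2}\Big).$$
*In particular, for an arbitrary initial law and $n\ge k^3$, the order is $(k^3/n)\log(1+n/k^3)$.*

PROOF. *Upper bound.* Put $J=\lceil n/(\kappa k)\rceil$. For $0\le t<n$, consider the transitions out of the current category $\theta^n$ which occur in $\theta^{n-t},\dots,\theta^n$. Keep only the last $J$ of them if there are more, and let $\tilde q_t$ be their add-one estimate. We use $\tilde q=n^{-1}\sum_t\tilde q_t$. By convexity, its loss is at most the average loss of the $\tilde q_t$.

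Realize a chain with a given starting point by attaching to each category $a$ an independent sequence of draws from $M(a,\cdot)$, used at the successive visits to $a$. Let $\Lambda_j(a)$ be the loss of the add-one estimate from the first $j$ draws.

First consider the windows with fewer than $J$ such transitions. Let $g(i,w)$ be the loss for the window $iw$ in this case, and zero otherwise. Along a chain started at $i$, each pair (current category, number of earlier visits to it) occurs at most once. Hence, by Lemma 8,
$$\sum_wP_i(w)g(i,w)\le\sum_a\sum_{j<J}E[\Lambda_j(a)]\le k\log\binom{J+k-1}{J}\le k^2\log\big(e(1+J/k)\big).$$
By Lemma 1 with $T=n-1$, these windows contribute at most $(\kappa k^2/n)\log(e(1+J/k))$.

All other windows have the same loss $\Lambda^*$, that of the last $J$ transitions out of $\theta^n$. Put $\Lambda^*=0$ if there is no such window, and let $\zeta=C_1k/J$. Decompose according to $a=\theta^n$ and the instant $n-t$ at which the earliest of these $J$ transitions starts. With $\tau_J$ the $J$-th return time of the chain started at $a$,
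$$\begin{aligned}E[(\Lambda^*-\zeta)_+]&=\sum_a\sum_{t<n}P[\theta^{n-t}=a]\,E_a[(\Lambda_J(a)-\zeta)_+;\ \tau_J=t]\\&\le\sum_aE[(\Lambda_J(a)-\zeta)_+]\le C_1k/J.\end{aligned}$$
So $E[\Lambda^*]\le2C_1k/J\le2C_1\kappa k^2/n$. Since $n\ge\kappa k^2$, the two contributions give the upper bound.

*Lower bound.* Put $d=\lfloor k/7\rfloor$, $\ell=\lceil\min(\lambda,d)\rceil$, $L=\ell+2$ and $N=\lfloor n/L\rfloor$. Then $\kappa/14\le L\le4\kappa$ and $N\ge3$. We use rounds as in Theorem 5.1:

- An idle round runs through $L$ categories reserved for it.
- An active round runs through $\ell$ reserved categories, then a category $u$ chosen uniformly among $d$ others, and then one of $2d$ further categories $(v,y)$. Here $v$ is uniform among $d$ values and $y$ is Bernoulli with mean $p_{uv}$.

The type changes with probability $1/N$ after each round. This is a Markov chain on $2\ell+2+3d\le k$ categories. As before, choose a $\lambda$-warm start for which a round ends at instant $n+1$ with probability $\eta=\min(1,\lambda/L)\ge\kappa/(14L)$, and define the events $G_j$ in the same way.

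On $G_j$ we have $\theta^n=u$. By the chain rule and Pinsker's inequality, the loss is at least
$$\frac2d\sum_v(p_{uv}-\tilde p_v)^2,$$
where $\tilde p_v$ is the conditional probability of $y=1$ given $v$ under $\tilde q$. With independent uniform $p_{uv}$, Lemma 4 again bounds the average risk below by (5.2). Now $\eta/N\ge\kappa/(14n)$, $N-1\ge n/(8\kappa)$ and $k/14\le d\le k$, which gives the assertion. ∎

The restriction to larger $k$ cannot simply be dropped: for stationary chains with $k=2$ the order is $\log\log n/n$ [6].
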